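# What Is the Coin Worth? A Square-Root Speedup from Mixing Left and Right Sketches in Bernoulli-LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernoulli-LoRA (Sokolov et al., 2025) builds a chain of low-rank updates and tosses a coin to decide which factor of each update is trained. Its known guarantees show no advantage over always training the same factor. We determine when the coin helps, and by how much. With one gradient step per link, it improves the optimally tuned rate on any strongly convex quadratic by at most a factor of two, and this factor is sharp. With several steps per link, it changes the exponent of the condition number $\kappa$. On losses with Kronecker-type curvature and weight decay, a fair coin needs $\mathcal O(\frac nr\sqrt\kappa\log\frac1\varepsilon)$ links of rank $r$ for an $n\times n$ layer. This requires no momentum and leaves the order of the gradient count unchanged. One-sided chains need $\Omega(\frac nr\kappa\log\frac1\varepsilon)$ links, even if every link is solved exactly. Both bounds are cases of one formula, which is tight in all parameters. We also show that exact links implicitly apply a Shampoo-type preconditioner, and that momentum lowers the dependence to $\kappa^{1/4}$ on quadratics of this class.

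## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2021) fine-tunes a matrix $W^0\in\mathbb R^{m\times n}$ by adding a product $BA$, where $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Chain of LoRA (Xia et al., 2024) repeatedly trains such a product and merges it into the weights:
$$W^T=W^0+\sum_{t=0}^{T-1}B^tA^t .$$
We call each term a *link*, and absorb the usual scaling $\alpha/r$ into the factors.

RAC-LoRA (Malinovsky et al., 2024) samples one factor of each link at random and trains the other. The sampled factor is always on the same side. Bernoulli-LoRA (Sokolov et al., 2025) samples $B$ with probability $p$ and $A$ otherwise, so RAC-LoRA is the case $p\in\{0,1\}$. We ask whether an intermediate $p$ can be substantially better than both endpoints.

## 2 Problem Statement

We consider
$$\min_{W\in\mathbb R^{m\times n}}f(W),$$
where $f$ is differentiable with finite infimum $f^*$. Let $\Delta^0:=f(W^0)-f^*$. Our measure of complexity is the *chain length*: the number $T$ of links needed to reach $\mathbb E[f(W^T)-f^*]\le\varepsilon\Delta^0$. It counts how often a sketch is drawn and an adapter is merged.

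## 3 Motivation

For Gaussian sketches, the smooth-case bounds of Sokolov et al. depend on the coin only through
$$\lambda^p_{\min}=p\,\frac rm+(1-p)\,\frac rn .$$
This is largest at an endpoint, and is constant for square layers. Their full-gradient experiment also finds little dependence on $p$. Under the Polyak–Łojasiewicz (PŁ) condition, their chain length is $\mathcal O(\frac{\kappa}{\lambda^p_{\min}}\log\frac1\varepsilon)$, as for RAC-LoRA.

These results concern one gradient step per link, although the framework allows any inner solver. Chen et al. (2025) analyze general inner solvers for one-sided chains, but their guarantee has the same order as for a single step. Square-root dependence on conditioning is available for coordinate and subspace methods through momentum (Nesterov, 2012; Tu et al., 2017; Gower et al., 2018; Omiya et al., 2026). None of these works gives a reason to use both sides.

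The closest ideas come from numerical linear algebra. On a quadratic, an exact link is a sketch-and-project step (Gower and Richtárik, 2015), or equivalently a randomized Schwarz step (Griebel and Oswald, 2012). For the unregularized equation $CWX=Y$, Bao et al. (2023) use one-sided exact solves, and Wu et al. (2023) split the problem into two one-sided equations. Weight decay destroys this factorization. Alternating row and column solves is classical for elliptic problems (Peaceman and Rachford, 1955; Brandt, 1977), where a tuned shift gives a square-root gain for Kronecker *sums*. To our knowledge, no separation between Bernoulli-LoRA and its two endpoints was previously known.

## 4 Contributions

- **One Step per Link.** On every strongly convex quadratic, the optimally tuned rate of the coin is at most the sum of the two one-sided rates (Theorem 1).
- **Tight Rates for Trained Links.** We find the worst-case chain length, up to absolute constants, for every $p$ and every number $K$ of inner steps (Theorems 2 and 3). The rate is the known one plus a cross term that vanishes at $p\in\{0,1\}$. On a single instance, the coin can beat both endpoints by a factor of order $\kappa$ (Corollary 4).
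- **Implicit Preconditioning.** For least squares with no Kronecker structure, we identify the preconditioner that exact Gaussian links apply (Theorem 5).
- **Momentum.** The gains from the coin and from momentum compound, giving $\kappa^{1/4}$. No one-sided scheme with predetermined coefficients improves on $\kappa^{1/2}$ (Theorem 6).

**Table 1.** Worst-case chain length for $m=n$, isotropic sketches and $\chi=1$ in Assumption 1. The factor $\log\frac1\varepsilon$ is omitted. The last row is for quadratics, block sketches and fixed $n/r$.

| Training of each link | One side, $p\in\{0,1\}$ | Fair coin, $p=\frac12$ |
|---|---|---|
| One step | $\Theta(\frac nr\kappa)$ | $\Theta(\frac nr\kappa)$ |
| $K\le\sqrt\kappa$ steps | $\Theta(\frac nr\kappa)$ | $\Theta(\frac nr\cdot\frac\kappa K)$ |
| $K\ge\sqrt\kappa$ steps, or exact | $\Theta(\frac nr\kappa)$ | $\Theta(\frac nr\sqrt\kappa)$ |
| Exact, with momentum | $\Omega(\sqrt\kappa)$ | $\Theta(\kappa^{1/4})$ |

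## 5 Notation

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Calligraphic letters such as $\mathcal H$ denote self-adjoint operators on $\mathbb R^{m\times n}$. We set $x_+:=\max\{x,0\}$, $1/\infty:=0$ and $\infty\cdot0:=0$. A *quadratic* always has a positive definite Hessian $\mathcal H$.

## 6 Bernoulli-LoRA with Trained Links

The sketches $B$ and $A$ are drawn from fixed distributions on matrices of rank $r$. Let $H_B$ and $H_A$ be the orthogonal projectors onto the column space of $B$ and the row space of $A$.

> **Algorithm 1** (Bernoulli-LoRA with $K\in\{1,2,\dots,\infty\}$ inner steps). For $t=0,\dots,T-1$:
> 1. With probability $p$, sample $B$ and set $\Pi(D)=H_BD$ (left link). Otherwise sample $A$ and set $\Pi(D)=DH_A$ (right link). Let $V$ be the range of $\Pi$.
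> 2. If $K<\infty$, set $U^0=W^t$, iterate $U^{k+1}=U^k-\gamma\,\Pi(\nabla f(U^k))$, and put $W^{t+1}=U^K$.
> 3. If $K=\infty$ (exact link), let $W^{t+1}$ minimize $f$ on $W^t+V$. We assume that a minimizer exists.

This is the framework of Sokolov et al. with their own inner step, and $K=1$ is their Bernoulli-LoRA-GD. Define
$$a:=p\,\lambda_{\min}(\mathbb EH_B),\qquad b:=(1-p)\,\lambda_{\min}(\mathbb EH_A),\qquad \bar a:=\frac{pr}m,\qquad \bar b:=\frac{(1-p)r}n .$$
Thus $a+b=\lambda^p_{\min}$.

The sketches are *isotropic* if $\mathbb EH_B=\frac rmI$ and $\mathbb EH_A=\frac rnI$, in which case $(a,b)=(\bar a,\bar b)$. Gaussian sketches are isotropic. So are *block sketches*, which select a uniformly random block from a fixed partition of the coordinates into sets of size $r$.

## 7 Convergence Results

### 7.1 One Gradient Step per Link

For a quadratic and $K=1$, define the mean-square convergence factor and the optimally tuned rate by
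$$\varrho(p,\gamma):=\lim_{T\to\infty}\Big(\sup_{W^0}\frac{\mathbb E[f(W^T)-f^*]}{\Delta^0}\Big)^{1/T},\qquad g(p):=\sup_{\gamma>0}\big(1-\varrho(p,\gamma)\big).$$
The following result is proved in Appendix C.1.

**Theorem 1.** *For every quadratic, all isotropic sketches and all $p\in(0,1)$,*
$$g(p)\le g(0)+g(1).$$
*Moreover, for Gaussian sketches there are quadratics with $g(0)=g(1)$ and $g(\frac12)/g(1)$ arbitrarily close to $2$.*

### 7.2 Several Steps per Link

To describe the effect of further training, we separate the curvature of $f$ into a left part and a right part.

**Assumption 1** (Kronecker-Type Curvature). There are constants $L\ge\mu>0$ and $\chi\ge1$, and symmetric matrices $0\preceq S\preceq I_m$ and $0\preceq R\preceq I_n$, such that for all $W$ and $D$,
$$f(W+D)\le f(W)+\langle\nabla f(W),D\rangle+\frac L2\min\{\langle D,SD\rangle,\langle D,DR\rangle\}+\frac\mu2\|D\|^2, \tag{1}$$
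$$f(W)-f^*\le\frac12\langle\nabla f(W),\mathcal K^{-1}\nabla f(W)\rangle,\qquad\text{where }\ \mathcal K(D):=\frac L\chi SDR+\mu D. \tag{2}$$
We write $\kappa:=L/\mu$.

The algorithm never uses $S$ or $R$. The number $\chi$ measures the distance from Kronecker structure. A linear layer between two frozen linear maps, with squared loss and weight decay, has $\chi=1$. Every smooth PŁ function satisfies the assumption with $\chi=\kappa$. Appendix B verifies these claims.

The rate is governed by
$$\Psi(a,b):=\frac{a+b}\kappa+\min\left\{\frac{K\min\{a,b\}}\kappa,\ \sqrt{\frac{ab}{\chi\kappa}}\right\}.$$
The first term is the rate of Sokolov et al. The second is positive only if both sides are used. The next three results are proved in Appendices C.2 and C.3.

**Theorem 2** (Upper Bound). *Let Assumption 1 hold. If $K<\infty$, assume also that $f$ is convex and that $\gamma=\frac1{L+\mu}$. Then Algorithm 1 satisfies*
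$$\mathbb E[f(W^T)-f^*]\le\Big(1-\frac{\Psi(a,b)}{12}\Big)^T\Delta^0 .$$

**Theorem 3** (Lower Bound). *Let $m,n\ge2r+4$. Fix any $L,\mu,\chi,p,K$ and any sketch distributions. There are a quadratic satisfying Assumption 1 and a non-optimal $W^0$ such that, for all $\gamma\in(0,\frac2{L+\mu}]$ and all $T\ge1$,*
$$\mathbb E[f(W^T)-f^*]\ge\big(1-16\,\Psi(\bar a,\bar b)\big)_+^{2T}\Delta^0 .$$

If $\kappa\ge100$, then $16\Psi(\bar a,\bar b)\le\frac12$. For isotropic sketches and $\varepsilon\le\frac12$, the worst-case chain length is therefore $\Theta(\Psi^{-1}\log\frac1\varepsilon)$.

In particular, inner steps do not improve the worst-case order for one-sided chains, whatever the sketch distribution. In contrast, let $m=n$, $p=\frac12$, $\chi\le\kappa$ and $K=\lceil\sqrt{\kappa/\chi}\rceil$. Then
$$T=\mathcal O\Big(\frac nr\sqrt{\chi\kappa}\,\log\frac1\varepsilon\Big),\qquad KT=\mathcal O\Big(\frac nr\kappa\log\frac1\varepsilon\Big).$$
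The chain is shorter by a factor of $\sqrt{\kappa/\chi}$, while the number of gradients has the same order as for Bernoulli-LoRA-GD. ProxSkip (Mishchenko et al., 2022) achieves an analogous saving in communication rounds, by a different mechanism.

The hard instances for $p=0$ and $p=1$ can be combined into one.

**Corollary 4.** *Let $m=n\ge2r+4$, with isotropic sketches and exact links. For every $\kappa\ge1$, there are a quadratic satisfying Assumption 1 with $\chi=1$ and a point $W^0$ such that*
$$\frac{\mathbb E[f(W^T)-f^*]}{\Delta^0}\ \begin{cases}\ge\frac12\big(1-\frac{2r}{n\kappa}\big)^{2T}&\text{for both }p=0\text{ and }p=1,\\[3pt] \le\big(1-\frac r{2n}\big)^T&\text{for }p=\frac12.\end{cases}$$

### 7.3 Least Squares without Kronecker Structure

Linearizing a network in one dense layer gives a loss of the form
$$f(W)=\frac12\sum_k(u_k^\top Wx_k-c_k)^2, \tag{3}$$
where $x_k$ are the inputs to the layer and $u_k$ are the backpropagated vectors. Weight decay adds further terms of this form. Assume $\mathcal H\succ0$, and set
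$$\hat S:=\sum_k\|x_k\|^2u_ku_k^\top,\qquad\hat R:=\sum_k\|u_k\|^2x_kx_k^\top,\qquad\mathcal M_p(G):=p\,G\hat R^{-1}+(1-p)\,\hat S^{-1}G .$$

Let $d$ be the largest number such that $d\langle D,\mathcal HD\rangle\le\min\{\langle D,\hat SD\rangle,\langle D,D\hat R\rangle\}$ for all $D$. Cauchy–Schwarz gives $d\ge1$. If $\mathcal H(D)=SDR+\mu D$, then $d$ is at least the smaller of $\operatorname{tr}S/\|S\|_{\rm op}$ and $\operatorname{tr}R/\|R\|_{\rm op}$. The next theorem is proved in Appendix C.4.

**Theorem 5.** *Let $W^+$ be obtained from $W$ by one exact Gaussian link on (3), and let $G=\nabla f(W)$. Then*
$$f(W)-\mathbb Ef(W^+)\ge\frac1{1+(r+1)/d}\cdot\frac r2\langle G,\mathcal M_pG\rangle .$$
*If $\eta\in(0,1)$ and $d\ge64\eta^{-2}r\log(2r\max\{m,n\})$, then also*
$$f(W)-\mathbb Ef(W^+)\le\frac1{(1-\eta)^2}\cdot\frac r2\langle G,\mathcal M_pG\rangle+e^{-\eta^2d/8}\,(f(W)-f^*).$$

Up to these errors, the worst-case relative decrease per link is $r\lambda_{\min}(\mathcal H^{1/2}\mathcal M_p\mathcal H^{1/2})$. This function of $p$ is concave and can have an interior maximum. For $\mathcal H(D)=SDR$ it is affine, so weight decay is essential in Corollary 4.

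Left and right multiplications commute, so the AM–GM inequality gives
$$\langle G,\mathcal M_pG\rangle\ge2\sqrt{p(1-p)}\,\langle G,\hat S^{-1/2}G\hat R^{-1/2}\rangle .$$
The matrices $\hat S$ and $\hat R$ are the Shampoo factors of the per-sample Jacobians $u_kx_k^\top$. Gupta et al. (2018) form a geometric mean of such one-sided preconditioners explicitly. The coin obtains one without computing either factor.

### 7.4 Momentum across Links

Let $m=n=Jr$ with $J\ge2$, and use block sketches. A *linear scheme* draws subspaces $V^t$ as in Algorithm 1 and computes
$$D^t=\arg\min_{D\in V^t}f(Y^t+D).$$
Each $Y^t$, and the output $W^T$, equals $W^0$ plus a linear combination of earlier $D^j$. The coefficients are deterministic and depend on $f$ only through $L,\mu,\chi$.

One example is the accelerated sketch-and-project recursion (Tu et al., 2017; Gower et al., 2018). It starts from $Z^0=W^0$ and iterates
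$$Y^t=\frac{W^t+\omega Z^t}{1+\omega},\qquad W^{t+1}=Y^t+D^t,\qquad Z^{t+1}=(1-\omega)Z^t+\omega Y^t+\frac\omega\phi D^t. \tag{4}$$
Our last result is proved in Appendix C.5.

**Theorem 6.** *(i) Let $f$ be a quadratic satisfying Assumption 1. With $p=\frac12$, $\phi=\frac1{24J\sqrt{\chi\kappa}}$ and $\omega=\sqrt{\phi/(2J)}$, scheme (4) satisfies*
$$\mathbb E[f(W^T)-f^*]\le2\Big(1-\frac r{7n(\chi\kappa)^{1/4}}\Big)^T\Delta^0 .$$

*(ii) For every linear scheme, every $p$ and every $T\ge1$, there are a quadratic satisfying Assumption 1 with $\chi=1$ and a non-optimal $W^0$ such that*
$$\mathbb E[f(W^T)-f^*]\ge(1-4\kappa^{-1/4})_+^{2T}\Delta^0 .$$
*If $p\in\{0,1\}$, then $4\kappa^{-1/4}$ can be replaced by $3\kappa^{-1/2}$.*

## 8 Limitations

The savings are in links rather than in gradient evaluations, and we treat exact gradients only. Theorem 6 is restricted to quadratics and block sketches, and its bounds match in $\kappa$ but not in $n/r$. We report no experiments and do not estimate $\chi$ for trained networks.

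# APPENDIX

## A Basic Facts and Useful Inequalities

**Gaussian series** (Tropp, 2015, Theorem 4.1.1). Let the $k\times k$ matrix $Y$ be a linear function of a standard Gaussian vector. Then
$$\mathbb E\|Y\|_{\rm op}\le\sqrt{2\log(2k)\,\max\{\|\mathbb EYY^\top\|_{\rm op},\|\mathbb EY^\top Y\|_{\rm op}\}} .$$

**Gaussian concentration.** If $s$ is a $C$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(s\le\mathbb Es-x)\le e^{-x^2/(2C^2)}$ for $x\ge0$.

**Chebyshev's bound.** Let $q$ be a polynomial of degree at most $T$ with $q(0)=1$. For $x_0>0$ and $c>1$,
$$\max_{[x_0,cx_0]}|q|\ge\Big(\frac{\sqrt c-1}{\sqrt c+1}\Big)^T\ge\Big(1-\frac2{\sqrt c}\Big)_+^T .$$

**Links on quadratics.** Let $W^*$ be the minimizer and put $y=\mathcal H^{1/2}(W-W^*)$, so that $f(W)-f^*=\frac12\|y\|^2$. Let $\mathcal Z:=\mathcal H^{1/2}\Pi\mathcal H^{1/2}$, and let $\mathcal P$ be the orthogonal projector onto its range $\mathcal H^{1/2}V$. A link maps $y$ to $(I-\mathcal Q)y$, where
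$$\mathcal Q=I-(I-\gamma\mathcal Z)^K\quad(K<\infty),\qquad\mathcal Q=\mathcal P\quad(K=\infty).$$
For $x\in[0,2]$ we have $1-(1-x)^K=x\sum_{j<K}(1-x)^j\le\min\{2,Kx\}$. Hence, for finite $K$ and $\gamma\|\mathcal H\|_{\rm op}\le2$,
$$\mathcal Q\preceq2\mathcal P\qquad\text{and}\qquad\mathcal Q\preceq K\gamma\mathcal Z. \tag{5}$$

Suppose that $y^0$ is a multiple of a unit-norm matrix $N$. Independence of the links and Jensen's inequality, the latter applied also to the spectral decomposition of $\mathbb E\mathcal Q$, give
$$\mathbb E\|y^T\|^2\ge\|(I-\mathbb E\mathcal Q)^Ty^0\|^2\ge\big(1-\mathbb E\langle N,\mathcal QN\rangle\big)^{2T}\|y^0\|^2. \tag{6}$$

## B Discussion on Kronecker-Type Curvature (Assumption 1)

Suppose that $f(W+D)\ge f(W)+\langle\nabla f(W),D\rangle+\frac12\langle D,\mathcal KD\rangle$ for all $W$ and $D$. Minimizing over $D$ then gives (2). This covers the first two examples.

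**A layer between frozen linear maps.** Let $f(W)=\ell(CWX)+\frac\mu2\|W-W^{\rm ref}\|^2$, where $\ell$ is $L_\ell$-smooth and $(L_\ell/\chi)$-strongly convex. Put
$$S=\frac{C^\top C}{\|C\|_{\rm op}^2},\qquad R=\frac{XX^\top}{\|X\|_{\rm op}^2},\qquad L=L_\ell\|C\|_{\rm op}^2\|X\|_{\rm op}^2 .$$
Then $L_\ell\|CDX\|^2=L\langle D,SDR\rangle\le L\min\{\langle D,SD\rangle,\langle D,DR\rangle\}$, so (1) and (2) hold. Here $\chi$ is the condition number of $\ell$ alone, however ill-conditioned $C$ and $X$ are.

**A linearized network.** Let $f(W)=\frac12\mathbb E(u^\top Wx-c)^2+\frac\mu2\|W\|^2$ with $\|u\|,\|x\|\le1$. By Cauchy–Schwarz, (1) holds with $L=1$, $S=\mathbb Euu^\top$ and $R=\mathbb Exx^\top$. Condition (2) holds if $\mathbb E(u^\top Dx)^2\ge\chi^{-1}\langle D,SDR\rangle$ for all $D$. Independent $u$ and $x$ give $\chi=1$. This is the K-FAC model (Martens and Grosse, 2015), which has also been used for LoRA (Zheng and Proutière, 2026).

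**General PŁ functions.** An $L$-smooth function with PŁ constant $2\mu$ satisfies Assumption 1 with $S=I$, $R=I$ and $\chi=\kappa$. In this case $\Psi=\Theta(\lambda^p_{\min}/\kappa)$. Theorem 3 thus also shows that the PŁ rate of Sokolov et al. is tight on their class for isotropic sketches, even with exact links.

## C Proofs

Whenever Assumption 1 is used, we rescale $f$ so that $L=1$ and $\mu=1/\kappa\le1$.

### C.1 Analysis of One-Step Links (Theorem 1)

On self-adjoint operators $\mathcal X$, define
$$\mathsf T_{p,\gamma}(\mathcal X):=\mathbb E[(I-\gamma\mathcal Z)\mathcal X(I-\gamma\mathcal Z)].$$
This map is *positive*, meaning that it preserves positive semidefiniteness. Conditioning on one link at a time gives $\mathbb E\|y^k\|^2=\langle y^0,\mathsf T_{p,\gamma}^k(I)y^0\rangle$. A positive map attains its norm, induced by $\|\cdot\|_{\rm op}$, at $I$. By Gelfand's formula, $\varrho(p,\gamma)$ therefore exists and equals the spectral radius of $\mathsf T_{p,\gamma}$.

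**The inequality.** Isotropy gives $\mathbb E\mathcal Z=(a+b)\mathcal H$. Hence
$$\mathsf T_{p,\gamma}(\mathcal X)=\mathcal X-\gamma(a+b)(\mathcal H\mathcal X+\mathcal X\mathcal H)+\gamma^2\big(p\,\mathsf N_B(\mathcal X)+(1-p)\,\mathsf N_A(\mathcal X)\big),$$
where the positive maps $\mathsf N_B$ and $\mathsf N_A$ are the expectations of $\mathcal Z\mathcal X\mathcal Z$ for a left and a right link.

Put $w=\frac a{a+b}$, $q=\min\{1,w^2/p\}$ and $\gamma'=q\gamma p/w$. Then
$$\gamma'\frac rm=q\gamma(a+b),\qquad\gamma'^2\le qp\gamma^2 .$$
Let $\mathsf U:=(1-q)\mathrm{Id}+q\mathsf T_{p,\gamma}$. In $\mathsf U-\mathsf T_{1,\gamma'}$ the first-order terms cancel, leaving a nonnegative combination of $\mathsf N_B$ and $\mathsf N_A$. By induction, $\mathsf T_{1,\gamma'}^k(I)\preceq\mathsf U^k(I)$ for all $k$. Thus
$$\varrho(1,\gamma')\le1-q+q\varrho(p,\gamma),$$
and taking the supremum over $\gamma$ gives $g(1)\ge q\,g(p)$.

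Symmetrically, $g(0)\ge q'g(p)$ with $q'=\min\{1,(1-w)^2/(1-p)\}$. Cauchy–Schwarz gives $\frac{w^2}p+\frac{(1-w)^2}{1-p}\ge1$, so $q+q'\ge1$. Since $g(p)\ge0$, the inequality follows.

**Sharpness.** Take $m=n\ge2$, $r=1$ and $f(W)=\frac12\sum h_{ij}W_{ij}^2$. Here $h_{ij}=1$ if exactly one of $i,j$ equals $1$, and $h_{ij}=\mu$ otherwise. By symmetry, $g(0)=g(1)$.

For a uniform unit vector $\xi$ and symmetric $M$, we have $\mathbb E[\xi\xi^\top M\xi\xi^\top]=\frac{2M+(\operatorname{tr}M)I}{n(n+2)}$. So $\mathsf T_{p,\gamma}$ maps a diagonal operator with entries $x_{ij}$ to the diagonal operator with entries
$$x'_{ij}=x_{ij}-\frac{2\gamma}nh_{ij}x_{ij}+\frac{\gamma^2h_{ij}}{n(n+2)}\Big(2h_{ij}x_{ij}+p\sum_kh_{kj}x_{kj}+(1-p)\sum_lh_{il}x_{il}\Big).$$
By positivity, $x'\ge cx$ for a nonzero $x\ge0$ implies $\varrho\ge c$. Likewise, $x'\le cx$ for an entrywise positive $x$ implies $\varrho\le c$.

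Let $p=1$. The indicator of $\{(i,1):i>1\}$ gives $\varrho\ge1-\frac{2\gamma}n+\frac{\gamma^2(n+1)}{n(n+2)}$, so $\varrho<1$ requires $\gamma<\frac{2(n+2)}{n+1}$. The indicator of $(1,1)$ gives $\varrho\ge1-\frac{2\gamma\mu}n$. Therefore
$$g(1)\le\frac{4\mu(n+2)}{n(n+1)} .$$

Now let $p=\frac12$, fix $\gamma<\frac{4(n+2)}{n+4}$, take $x_{ij}=h_{ij}^{-1/2}$, and let $\mu\to0$.

- Where $h_{ij}=1$, the ratio $x'_{ij}/x_{ij}$ tends to $1-\frac{2\gamma}n+\frac{\gamma^2(n+4)}{2n(n+2)}<1$.
- Where $h_{ij}=\mu$, the ratio is $1-\frac{2\gamma\mu}n+\mathcal O(\mu^{3/2})$.

Hence $\liminf_{\mu\to0}g(\frac12)/\mu\ge\frac{8(n+2)}{n(n+4)}$. It follows that $\liminf_{\mu\to0}g(\frac12)/g(1)\ge\frac{2(n+1)}{n+4}$, which tends to $2$ as $n\to\infty$. ∎

### C.2 Analysis of Trained Links (Theorem 2)

We first recall the standard comparison of gradient descent with a proximal step.

**Lemma 7.** *Under the hypotheses of Theorem 2, $f(W^{t+1})\le f(W^t+D)+\frac1K\|D\|^2$ for all $D\in V$.*

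*Proof.* The case $K=\infty$ is immediate. Otherwise let $X=W^t+D$ and $G^k=\Pi(\nabla f(U^k))$. Using (1), convexity and $U^k-X\in V$,
$$\begin{aligned}f(U^{k+1})&\le f(U^k)-\frac\gamma2\|G^k\|^2\le f(X)+\langle G^k,U^k-X\rangle-\frac\gamma2\|G^k\|^2\\&=f(X)+\frac{\|U^k-X\|^2-\|U^{k+1}-X\|^2}{2\gamma}.\end{aligned}$$
Average over $k<K$, and use that $f(U^k)$ is nonincreasing and $\frac1{2\gamma}\le1$. ∎

Put $\delta:=\mu+2/K$ and
$$F(\sigma,\tau):=\Big(\frac{\sigma\tau}\chi+\mu\Big)\Big(\frac a{\tau+\delta}+\frac b{\sigma+\delta}\Big).$$

**Lemma 8.** *Under the hypotheses of Theorem 2, let $\sigma_i$ and $\tau_j$ be the eigenvalues of $S$ and $R$. Then*
$$\mathbb E[f(W^{t+1})-f^*\mid W^t]\le\big(1-\min_{i,j}F(\sigma_i,\tau_j)\big)(f(W^t)-f^*).$$

*Proof.* Let $G=\nabla f(W^t)$ and $M=R+\delta I$. For a left link, the matrix $D=-H_BGM^{-1}$ lies in $V$. Lemma 7 and (1) give
$$f(W^{t+1})\le f(W^t)+\langle G,D\rangle+\frac12\langle D,DM\rangle=f(W^t)-\frac12\langle GM^{-1/2},H_BGM^{-1/2}\rangle .$$
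For a right link, use $D=-(S+\delta I)^{-1}GH_A$ in the same way. Let $G_{ij}$ be the entries of $G$ in the eigenbases of $S$ and $R$. Taking expectations,
$$f(W^t)-\mathbb E[f(W^{t+1})\mid W^t]\ge\frac12\sum_{i,j}\Big(\frac a{\tau_j+\delta}+\frac b{\sigma_i+\delta}\Big)G_{ij}^2 .$$
By (2), $f(W^t)-f^*\le\frac12\sum_{i,j}G_{ij}^2/(\sigma_i\tau_j/\chi+\mu)$. Comparing the two sums term by term proves the claim. ∎

*Proof of Theorem 2.* It suffices to show that $F\ge\Psi(a,b)/12$ on $[0,1]^2$. Since $\sigma+\delta\le4$ and $\tau+\delta\le4$, we always have
$$F\ge(a+b)\mu/4. \tag{7}$$
For the second term of $\Psi$, consider three cases.

1. Suppose $\min\{\sigma,\tau\}\ge\delta$. Applying AM–GM to each factor of $F$ gives
$$F\ge2\sqrt{\frac{\sigma\tau\mu}\chi}\cdot\sqrt{\frac{ab}{\sigma\tau}}=2\sqrt{\frac{ab\mu}\chi}.$$
2. Suppose $\min\{\sigma,\tau\}<\delta$ and $\mu\le2/K$. Then $F\ge\frac{\mu\min\{a,b\}}{2\delta}\ge\frac18K\mu\min\{a,b\}$.
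3. Suppose $\min\{\sigma,\tau\}<\delta$ and $\mu>2/K$. Then $F\ge\frac{\mu\min\{a,b\}}{2\delta}\ge\frac14\min\{a,b\}$. Multiplying by (7) gives $F^2\ge ab\mu/16$.

In every case, the second term of $\Psi$ is at most $8F$. By (7), the first is at most $4F$. ∎

### C.3 Lower Bounds (Theorem 3 and Corollary 4)

**The instances.** Fix unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$, and numbers $\sigma,\tau\in[0,1]$. Let $f_{\sigma,\tau}(W)=\frac12\langle W,\mathcal HW\rangle$, where $\mathcal H$ is defined as follows for $u'\perp u$ and $v'\perp v$.

| Eigenvector | $N:=uv^\top$ | $u'v^\top$ | $uv'^\top$ | $u'v'^\top$ |
|---|---|---|---|---|
| Eigenvalue | $\lambda:=\sigma\tau/\chi+\mu$ | $\tau+\mu$ | $\sigma+\mu$ | $1+\mu$ |

Comparing eigenvalues shows that Assumption 1 holds with $S=I-(1-\sigma)uu^\top$ and $R=I-(1-\tau)vv^\top$.

**Lemma 9.** *Consider a left link, and let $h=u^\top H_Bu$. Then $\mathcal PN$ is a multiple of $\mathcal H^{1/2}(H_Buv^\top)$, and*
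$$\langle N,\mathcal ZN\rangle=\lambda h,\qquad\langle N,\mathcal PN\rangle=\frac{\lambda h}{\lambda h+(\tau+\mu)(1-h)} .$$
*The symmetric statement holds for right links, with $\sigma$ in place of $\tau$.*

*Proof.* The first identity follows from $\mathcal H^{1/2}N=\sqrt\lambda N$. For the second,
$$\langle N,\mathcal PN\rangle=\max_{0\ne D\in V}\frac{\lambda\langle N,D\rangle^2}{\langle D,\mathcal HD\rangle}.$$
Let $z=Dv$, which lies in the range of $H_B$. Then $\langle N,D\rangle=u^\top z$ and $(u^\top z)^2\le h\|z\|^2$. Also,
$$\langle D,\mathcal HD\rangle\ge\lambda(u^\top z)^2+(\tau+\mu)\big(\|z\|^2-(u^\top z)^2\big).$$
Both inequalities are equalities for $D=H_Buv^\top$. This gives the value of the maximum and the direction of $\mathcal PN$. ∎

*Proof of Theorem 3.* For fixed $B$ and uniformly random $u$, the quantity $h/(1-h)$ is a ratio of independent chi-squared variables with $r$ and $m-r$ degrees of freedom. Its mean is $\frac r{m-r-2}\le\frac{2r}m$. By Fubini's theorem, we can fix $u$ such that
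$$\mathbb E_B\,h\le\mathbb E_B\frac h{1-h}\le\frac{2r}m. \tag{8}$$
Choose $v$ in the same way, and start from $W^0=N$. By (5), Lemma 9 and $\gamma\le2$,
$$\theta:=\mathbb E\langle N,\mathcal QN\rangle\le4\lambda\Big(\bar a\min\Big\{K,\frac1{\tau+\mu}\Big\}+\bar b\min\Big\{K,\frac1{\sigma+\mu}\Big\}\Big).$$
By symmetry, assume $\bar a\ge\bar b$. We consider two choices of $(\sigma,\tau)$.

The choice $(0,1)$ gives $\lambda=\mu$, and hence $\theta\le4\mu\bar a+4K\mu\bar b$.

If $\bar b>0$, we may instead take
$$\sigma=\min\Big\{1,\sqrt{\chi\mu\bar b/\bar a}\Big\},\qquad\tau=\min\Big\{1,\sqrt{\chi\mu\bar a/\bar b}\Big\}.$$
Then $\sigma\tau\le\chi\mu$, so $\lambda\le2\mu$, and
$$\theta\le8\mu\Big(\frac{\bar a}\tau+\frac{\bar b}\sigma\Big)\le8\mu(\bar a+\bar b)+16\sqrt{\bar a\bar b\mu/\chi}.$$

One of these choices gives $\theta\le16\Psi(\bar a,\bar b)$. The theorem follows from (6). ∎

*Proof of Corollary 4.* Take $f_{0,0}$ with $\chi=1$ and with $u,v$ as above. Let $W^0=uv'^\top+u'v^\top$, where $u'\perp u$ and $v'\perp v$ are unit vectors. Each summand carries half of $\Delta^0$.

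Let $p=1$. The subspace $\{zv'^\top:z\in\mathbb R^n\}$ and its orthogonal complement are invariant under $\mathcal H$ and under every left $\Pi$. The component of the iterate in this subspace therefore evolves on its own. There $\mathcal H$ has eigenvalue $\mu$ for $z=u$ and $1+\mu$ for $z\perp u$. This is the situation of Lemma 9 with $(\sigma,\tau)=(0,1)$. With (8), it gives $\mathbb E\langle uv'^\top,\mathcal P(uv'^\top)\rangle\le2r\mu/n$, and (6) yields the lower bound. The case $p=0$ is symmetric.

For $p=\frac12$, apply Lemma 8 with $\delta=\mu$. All eigenvalues of $S$ and $R$ are $0$ or $1$, and
$$F(0,0)=F(1,1)=a+b,\qquad F(0,1)\ge b,\qquad F(1,0)\ge a .$$
Since $a=b=\frac r{2n}$, the upper bound follows. ∎

### C.4 Analysis of Exact Gaussian Links (Theorem 5)

Both bounds are affine in $p$, and right links are transposes of left links. It therefore suffices to treat $p=1$.

Replace $W$ by $W\hat R^{1/2}$ and $x_k$ by $\hat R^{-1/2}x_k$. This preserves left links and turns $\langle G,G\hat R^{-1}\rangle$ into $\|G\|^2$. So we may assume that $\hat R=I$ and $\mathcal H\preceq I/d$.

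**Lower bound on the decrease.** For a standard Gaussian $B\in\mathbb R^{m\times r}$ and fixed vectors $u,z$,
$$\mathbb E(u^\top BB^\top z)^2=r(r+1)(u^\top z)^2+r\|u\|^2\|z\|^2 .$$
Take $D=-cBB^\top G\in V$ with $c=(1+\frac{r+1}d)^{-1}$. Then $\mathbb E\langle G,D\rangle=-cr\|G\|^2$. Applying the identity with $u=u_k$ and $z=Gx_k$, and summing over $k$, gives
$$\mathbb E\langle D,\mathcal HD\rangle=c^2r\big((r+1)\langle G,\mathcal HG\rangle+\|G\|^2\big)\le cr\|G\|^2 .$$
Hence $\mathbb Ef(W^+)\le\mathbb Ef(W+D)\le f(W)-\frac{cr}2\|G\|^2$.

**Upper bound on the decrease.** For $\beta\in\mathbb R^m$, let $\Gamma_\beta$ be the matrix with rows $(u_k^\top\beta)x_k^\top$. If $B$ has columns $\beta_1,\dots,\beta_r$, then $\Gamma_B:=[\Gamma_{\beta_1},\dots,\Gamma_{\beta_r}]$ represents the map $A\mapsto(u_k^\top BAx_k)_k$. We use three facts.

1. $\mathbb E\Gamma_B^\top\Gamma_B=I_{rn}$, because $\hat R=I$.
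2. For standard Gaussian $\beta$, the matrix $\mathbb E\Gamma_\beta\Gamma_\beta^\top$ is the Gram matrix of the $u_kx_k^\top$. Its norm is $\|\mathcal H\|_{\rm op}\le1/d$.
3. $\Gamma_\beta^\top\Gamma_{\beta'}=\sum_k(u_k^\top\beta)(u_k^\top\beta')x_kx_k^\top$ is symmetric for all $\beta,\beta'$.

Let $\zeta:=\mathbb E\|\Gamma_B^\top\Gamma_B-I\|_{\rm op}$, and let $B'$ be an independent copy of $B$. The pair $(\frac{B+B'}{\sqrt2},\frac{B-B'}{\sqrt2})$ has the same law as $(B,B')$. Together with fact 1 and Jensen's inequality, this gives
$$\zeta\le\mathbb E\|\Gamma_B^\top\Gamma_B-\Gamma_{B'}^\top\Gamma_{B'}\|_{\rm op}=\mathbb E\|Y+Y^\top\|_{\rm op}\le2\,\mathbb E\|Y\|_{\rm op},\qquad Y:=\Gamma_B^\top\Gamma_{B'} .$$

Condition on $B'$, so that $Y$ is a Gaussian series. By fact 2,
$$\|\mathbb E_BY^\top Y\|_{\rm op}\le\frac rd\|\Gamma_{B'}\|_{\rm op}^2 .$$
The blocks of $Y$ are $Y_{jl}=\Gamma_{\beta_j}^\top\Gamma_{\beta'_l}$. Distinct block rows are independent and centered, so $\mathbb E_BYY^\top$ is block diagonal. By facts 3 and 2, its $j$-th block satisfies
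$$\sum_l\mathbb E_BY_{jl}Y_{jl}^\top=\sum_l\mathbb E_BY_{jl}^\top Y_{jl}\preceq\frac1d\sum_l\Gamma_{\beta'_l}^\top\Gamma_{\beta'_l}\preceq\frac rd\|\Gamma_{B'}\|_{\rm op}^2I .$$
Since $\mathbb E\|\Gamma_{B'}\|_{\rm op}^2\le1+\zeta$, the Gaussian series bound yields
$$\zeta^2\le\frac{8r\log(2rn)}d(1+\zeta)\le\frac{\eta^2}8(1+\zeta).$$
This forces $\zeta\le1$, and then $\zeta\le\eta/2$.

Let $s(B):=\lambda_{\min}(\Gamma_B^\top\Gamma_B)^{1/2}$. Then $\mathbb Es\ge\mathbb E\min\{1,s^2\}\ge1-\eta/2$. The map $B\mapsto\Gamma_B$ is linear with $\|\Gamma_B\|_{\rm op}\le\|B\|/\sqrt d$, so $s$ is $d^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb P(s<1-\eta)\le e^{-\eta^2d/8}$.

When $s\ge1-\eta$,
$$f(W)-f(W^+)\le\max_A\Big\{-\langle B^\top G,A\rangle-\frac{s^2}2\|A\|^2\Big\}\le\frac{\|B^\top G\|^2}{2(1-\eta)^2}.$$
Otherwise, the decrease is at most $f(W)-f^*$. Taking expectations and using $\mathbb E\|B^\top G\|^2=r\|G\|^2$ completes the proof. ∎

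### C.5 Analysis of Momentum (Theorem 6)

**Part (i).** The Lyapunov argument is that of Tu et al. (2017) and Gower et al. (2018). The new input is the lower bound on $\bar{\mathcal P}:=\mathbb E\mathcal P$.

Theorem 2 with $K=\infty$ and $T=1$ gives $\bar{\mathcal P}\succeq\phi I$. Each of the $2J$ possible links has probability $\frac1{2J}$, so $\mathcal P\preceq2J\bar{\mathcal P}$. Hence $\|\bar{\mathcal P}^{-1/2}\mathcal P\|_{\rm op}^2\le2J$, which implies $\mathcal P\bar{\mathcal P}^{-1}\mathcal P\preceq2J\mathcal P$. With $\|x\|_*^2:=\langle x,\bar{\mathcal P}^{-1}x\rangle$, we obtain
$$\phi\|x\|_*^2\le\|x\|^2,\qquad\mathbb E\|\mathcal Px\|_*^2\le2J\langle x,\bar{\mathcal P}x\rangle. \tag{9}$$

Let $w,y,z$ be the images of $W^t,Y^t,Z^t$ under $W\mapsto\mathcal H^{1/2}(W-W^*)$. Put $x=(1-\omega)z+\omega y$. Then (4) gives
$$w^+=y-\mathcal Py,\qquad z^+=x-\frac\omega\phi\mathcal Py,\qquad\omega x=y-(1-\omega)w .$$
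By (9), convexity of $\|\cdot\|_*^2$, and $2J\omega^2=\phi$,
$$\begin{aligned}\mathbb E\|w^+\|^2&=\|y\|^2-\langle y,\bar{\mathcal P}y\rangle,\\ \phi\,\mathbb E\|z^+\|_*^2&\le(1-\omega)\phi\|z\|_*^2+\omega\|y\|^2-2\omega\langle x,y\rangle+\langle y,\bar{\mathcal P}y\rangle .\end{aligned}$$
Add these and substitute for $\omega x$. This gives
$$\mathbb E\big[\|w^+\|^2+\phi\|z^+\|_*^2\big]\le(1-\omega)\big(2\langle w,y\rangle-\|y\|^2+\phi\|z\|_*^2\big)\le(1-\omega)\big(\|w\|^2+\phi\|z\|_*^2\big).$$
By (9), the initial value of $\|w\|^2+\phi\|z\|_*^2$ is at most $2\|w^0\|^2$. Finally, $\omega=(\sqrt{48}\,J)^{-1}(\chi\kappa)^{-1/4}\ge\frac r{7n}(\chi\kappa)^{-1/4}$.

**Part (ii).** We use the polynomial method for oblivious algorithms, as in Arjevani and Shamir (2016). Take $f_{\sigma,\tau}$ with $\chi=1$, $u=v=\mathbf 1/\sqrt n$ and $W^0=N$.

Every block has $h=1/J$. By Lemma 9 and symmetry, a left link has $\mathcal PN=c\,\mathcal H^{1/2}(H_Buv^\top)$, with the same $c$ for all blocks. The average over blocks is therefore a multiple of $N$. The same holds for right links. Thus $N$ is an eigenvector of $\bar{\mathcal P}$, with eigenvalue
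$$\theta(\sigma,\tau)=\frac{p\lambda}{\lambda+(J-1)(\tau+\mu)}+\frac{(1-p)\lambda}{\lambda+(J-1)(\sigma+\mu)},\qquad\lambda=\sigma\tau+\mu .$$

We have $\mathbb E[\mathcal H^{1/2}D^t]=-\bar{\mathcal P}\,\mathbb E[\mathcal H^{1/2}Y^t]$. By induction, $\mathbb EW^T=q(\theta)N$ for a polynomial $q$ of degree at most $T$ with $q(0)=1$. This polynomial does not depend on $\sigma$ or $\tau$. Jensen's inequality gives $\mathbb E[f(W^T)-f^*]\ge q(\theta)^2\Delta^0$.

Now $\theta(1,1)=1/J$ and $\theta(\sqrt\mu,\sqrt\mu)\le4\sqrt\mu/J$. By continuity, $\theta$ takes every intermediate value. Chebyshev's bound with $c=\sqrt\kappa/4$ proves the first claim, which is trivial if $c\le1$.

If $p=1$, then $\theta(0,1)\le2\mu/J$. If $p=0$, the same holds for $\theta(1,0)$. Taking $c=\kappa/2$ proves the second claim. ∎
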